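# A Short Proof of the Time-Limited Regret Bound of BLAG

Claude

*Autonomous unpublished manuscript*

## Abstract

BLAG is a bandit algorithm of Lu, Wu, Meng, Fu and Wang for steering sensitive information away from influential users, in a setting with more base-actions than rounds. Its main guarantee is a regret of at most $2c\sigma M\sqrt T+2B^\times\sqrt T+1$, where $c$ is a logarithmic factor. We derive this from one observation: the probability that exploitation selects a given base-action and the approximation factor of exploitation lie in the same short interval. The proof needs no concentration inequality, good event, union bound or count of plays, and it replaces $2c$ by $\sqrt3$. It also avoids an unbiasedness step in the original derivation that fails in general. We show that the bound is false if the number of rounds is left unrestricted.

## Introduction

A social network can slow the spread of sensitive information by shifting transmission probability from users with many neighbors to users with few. When the degrees are unknown, the shifts must be learned from noisy feedback. Lu et al. (2018) cast this task as a combinatorial bandit with $M$ base-actions and $T$ rounds, under the standing assumption that the rounds are too few to try every base-action. Their main result is the regret bound quoted above. Its leading term is half that of their bound for the CUCB algorithm.

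Their derivation follows the pattern of upper-confidence analyses. It states a Gaussian tail bound for the estimates, defines a good event, and pays for its failure by a union bound. It treats the estimates as unbiased, and then sums confidence widths over the plays of each base-action. We know of no simpler derivation in the literature.

None of these steps is needed. In an exploitation round, BLAG looks only at a random pool of $k$ base-actions. Each base-action is therefore selected with probability at most $k/M$, and this forces the approximation factor to be at most $k/M$ too. The regret of the round is then at most $k$ times the average error of the estimates. It remains only to check that this error stays bounded.

The contributions of this paper are the following.

- We prove the regret bound in a few lines, without its logarithmic factor and using only the mean and variance of the noise (Theorem 2). The complete argument consists of Theorem 1, Lemma 1 and Theorem 2.
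- We examine horizons beyond the standing assumption. The bound holds for every $T$ if unbiasedness is granted (Proposition 1), and can fail otherwise (Proposition 2).
- We give a short proof of the accompanying CUCB bound, with a better constant (Proposition 3).

## Preliminary

There are $m\ge3$ target nodes, with unknown integer degrees $D(1)\le\dots\le D(m)$. The vector $\beta_0\in[0,1]^m$ lists the original probabilities of transmitting to them. The aim is to lower $D\cdot\beta_0$ by changing these probabilities while keeping their sum $B_0$ fixed. Following Lu et al., whose definitions take $B_0$ to be a positive integer, put

$$
B^*=\sum_{j\le B_0}D(j)-D\cdot\beta_0,\qquad
B^\times=\sum_{j>m-B_0}D(j)-\sum_{j\le B_0}D(j).
$$

## Problem Formulation

### Bandit Model

- **Base-actions.** These are vectors $\beta_1,\dots,\beta_M$, each moving some probability from one coordinate to another, so that its entries sum to zero. In the original model $M$ is of order $m^2$. We use only $M\ge m$.
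- **Super-actions.** A set $S\subseteq\{1,\dots,M\}$ is *valid* if $\beta_0+\sum_{i\in S}\beta_i\in[0,1]^m$. The empty set is valid. So is each singleton, as the exploration procedure of BLAG presupposes.
- **Rewards.** Put $\theta_i=D\cdot\beta_i$, and write $w(S)=\sum_{i\in S}w_i$ for $w\in\mathbb R^M$. The reward of $S$ is $\theta(S)$, and smaller is better. Let $S^*$ minimize it among valid sets. Then $\theta(S^*)\le\theta(\varnothing)=0$.
- **Feedback.** Playing $S$ reveals, for each $i\in S$, the value $\theta_i$ plus fresh independent $N(0,\sigma^2)$ noise. The initial estimate $\mu_{i,1}$ counts as one such observation. The original analysis does the same implicitly, since its counters start at one.

### Learning Process

In round $t=1,\dots,T$ the learner plays a valid set $A_t$. For an approximation factor $\alpha\in(0,1]$, the expected regret is

$$
R_T=\mathbb E\sum_{t=1}^T\bigl(\theta(A_t)-\alpha\,\theta(S^*)\bigr).
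$$

Lu et al. assume, at the start of their section "Algorithm", that the available rounds do not suffice to try all base-actions. Since $M$ rounds would suffice, this assumption implies $T<M$.

## Algorithm

Let $k=\lfloor\sqrt m\rfloor$ and $\varepsilon_0\in[0,1]$. In round $t$, BLAG tosses an independent coin. It explores with probability $\varepsilon_t=\varepsilon_0/\sqrt t$ and exploits otherwise.

**Exploration.** BLAG plays a random valid set, built without consulting the estimates. The details of the construction will not matter.

**Exploitation.** BLAG plays $\mathrm{Ex}(\mu_t)$, where $\mu_t$ is the vector of current estimates. On input $w$, the procedure $\mathrm{Ex}$ draws a uniformly random pool of $k$ base-actions. It scans the members with $w_i\le0$ in increasing order of weight, and keeps each one that leaves the kept set valid. As in Lu et al., $\alpha$ is the approximation factor of this procedure. We use the term in its usual sense: for every $w\in\mathbb R^M$ and every valid $S$,

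$$
\mathbb E\,w(\mathrm{Ex}(w))\le\alpha\,w(S).\tag{1}
$$

**Update.** If $i$ is played and $Y_{i,t}$ is observed, then

$$
\mu_{i,t+1}=(1-\gamma_{i,t})\mu_{i,t}+\gamma_{i,t}Y_{i,t}.
$$

If $i$ is not played, its estimate is unchanged and we put $\gamma_{i,t}=0$. The original pseudocode has $\gamma_{i,t}=1/t$, which we call the *printed rule*. The original analysis uses the tail bound for *sample means*. These correspond to $\gamma_{i,t}=1/(N_{i,t}+1)$, where $N_{i,t}\ge1$ is the number of observations of $i$ before round $t$. Our main proof covers both rules.

## Regret Analysis

### Time-Limited Regret Bound of BLAG

The result to be proved is

$$
R_T\le2c\sigma M\sqrt T+2B^\times\sqrt T+1
\qquad\text{for }c\ge\sqrt{2\ln(2B^\times MT)}.\tag{2}
$$

For $c$ to be defined, the integer $B^\times$ must be positive, so $c\ge\sqrt{2\ln6}>\sqrt3$.

We use two elementary facts, each proved in a few lines at the start of the Appendix. The first combines Theorem 1 and Lemma 1 of Lu et al.

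**Theorem 1.** *If $x\in[0,1]^m$ has coordinate sum $B_0$, then*

$$
B^*\le D\cdot x-D\cdot\beta_0\le B^*+B^\times.
$$

*In particular, the rewards of two valid sets differ by at most $B^\times$.*

**Lemma 1.** *Under either update rule, $\mathbb E|\mu_{i,t}-\theta_i|\le\sqrt3\,\sigma$ for all $i$ and $t$.*

**Theorem 2.** *Under either update rule and for every $T$, BLAG satisfies*

$$
R_T\le\sqrt3\,\sigma kT+2B^\times\sqrt T.
$$

*Hence, if $T\le(M/k)^2$, and in particular if $T<M$,*

$$
R_T\le\sqrt3\,\sigma M\sqrt T+2B^\times\sqrt T,
$$

*which implies (2).*

**Proof.** Let $p=k/M$. On any input, $\mathrm{Ex}$ can select $i$ only if $i$ is in the pool, which happens with probability $p$. Taking $w=(-1,0,\dots,0)$ and $S=\{1\}$ in (1) therefore gives $\alpha\le p$.

Condition on the history before round $t$, and define

$$
q_i=\mathbb P\bigl(i\in\mathrm{Ex}(\mu_t)\bigr),\qquad r_i=\alpha\,\mathbf 1\{i\in S^*\}.
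$$

Both $q$ and $r$ lie in $[0,p]^M$, and (1) says that $\mu_t\cdot(q-r)\le0$. So the conditional expected regret of exploiting is

$$
\theta\cdot(q-r)\le(\theta-\mu_t)\cdot(q-r)\le p\sum_{i=1}^M|\theta_i-\mu_{i,t}|.\tag{3}
$$

By Lemma 1, the right side has expectation at most $\sqrt3\,\sigma k$.

Since $\theta(S^*)\le0$ and $\alpha\le1$, the regret of exploring is at most $\theta(A_t)-\theta(S^*)$, which is at most $B^\times$ by Theorem 1. Thus

$$
R_T\le\sum_{t=1}^T\bigl(\sqrt3\,\sigma k+\varepsilon_tB^\times\bigr)\le\sqrt3\,\sigma kT+2B^\times\sqrt T.
$$

Finally, $kT\le M\sqrt T$ when $T\le(M/k)^2$. This range includes $T<M$, because $k^2\le m\le M$. ∎

The proof applies to any independent centered noise of variance at most $\sigma^2$. It also works if the estimates are never updated. So (2) reflects the small size of the pool, and is not by itself evidence of learning.

### Longer Horizons

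The rest of this section is not needed for Theorem 2.

The derivation of Lu et al. does not use the limit on $T$. Instead, just after their Eq. (1), it equates the expected estimate of $S^*$ with its true reward. Combined with the approximation guarantee, even in a form averaged over the run, such unbiasedness gives

$$
\mathbb E\,\mu_t(\mathrm{Ex}(\mu_t))\le\alpha\,\theta(S^*)\qquad(t\le T).\tag{4}
$$

If this is granted, (2) follows at every horizon, again without a good event.

**Proposition 1.** *If BLAG uses sample means and (4) holds for some $\alpha\in(0,1]$, then its regret for that $\alpha$ satisfies $R_T\le2\sigma M\sqrt T+2B^\times\sqrt T$.*

However, adaptively collected estimates are biased, because a good base-action that happens to look bad is seldom tried again. This is enough to defeat (2) over long horizons.

**Proposition 2.** *Fix $M\ge m\ge3$, $\varepsilon_0\in[0,1]$ and either update rule. For every sufficiently large $T$, there are an instance and a noise level for which (2) fails with $c=\sqrt{2\ln(2B^\times MT)}$.*

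Some limit on the number of rounds is therefore a necessary part of the theorem.

### Comparison with CUCB

For minimization, CUCB uses sample means and plays the output of an oracle satisfying (1) on the weights

$$
w_{i,t}=\mu_{i,t}-c\sigma/\sqrt{N_{i,t}}.
$$

Lu et al. bound its regret by $4c\sigma M\sqrt T+1$. The following statement implies that bound.

**Proposition 3.** *For every $T$ and every $c$ as in (2), CUCB satisfies $R_T\le(2cM+1)\sigma\sqrt T$.*

Since $c>\sqrt3$, the term $\sqrt3\,\sigma M\sqrt T$ in Theorem 2 is less than half of even this smaller bound. As in the original paper, this compares two upper bounds. It does not compare the actual regrets of the algorithms.

## Related Works

The model, the algorithm, Theorem 1 and inequality (2) come from Lu et al. (2018), as does the practice of charging $B^\times$ to each exploration round. Wu et al. return to the diffusion problem in a journal article. We have not examined its proofs, and our comparisons are with the 2018 text. CUCB with an approximation oracle, and the corresponding notion of regret, are due to Chen, Wang and Yuan (2013).

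Our tools are classical. The proof of Theorem 1 is the threshold argument of Neyman and Pearson (1933), also known as the bathtub principle. Lemma 1 uses the second-moment recursion of Robbins and Monro (1951). Propositions 1 and 3 use the standard device of drawing each arm's observations in advance (Lattimore and Szepesvári 2020), together with the same sum of $n^{-1/2}$ as Lu et al. Inequality (3) is a robustness property of an offline algorithm, of the kind that Nie et al. (2023) convert into regret bounds. Our addition is the observation that the pool bounds both $q$ and $r$, and that this suffices for (2).

The bias of adaptive sample means is studied by Nie et al. (2018) and by Shin, Ramdas and Rinaldo (2019), who also give finer risk bounds. Proposition 2 adapts the familiar example in which a greedy learner abandons its best arm. Bayati et al. (2020) and Jedor, Louëdec and Perchet (2021) analyze greedy play on a random subsample of many arms. Their subsample is drawn once, and their regret has no approximation factor.

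## Conclusion

The time-limited regret bound of BLAG follows from the size of its exploitation pool and a constant bound on the error of its estimates. This argument removes the logarithmic factor, covers both update rules, and needs neither Gaussian noise nor unbiasedness. Without a limit on the horizon or a further hypothesis, the bound does not hold.

## Appendix

**Proof of Theorem 1.** Let $y$ be the indicator vector of the first $B_0$ coordinates. Since $x$ and $y$ have the same sum,

$$
D\cdot(x-y)=\sum_{j=1}^m\bigl(D(j)-D(B_0)\bigr)\bigl(x(j)-y(j)\bigr)\ge0.
$$

Indeed, both factors are nonpositive for $j\le B_0$ and nonnegative for $j>B_0$. This is the lower bound. The same argument for $-D$, with the coordinates reversed, gives the upper bound. ∎

**Proof of Lemma 1.** Fix $i$, and write $e_t=\mu_{i,t}-\theta_i$ and $\gamma_t=\gamma_{i,t}$. Then $e_{t+1}=(1-\gamma_t)e_t+\gamma_t\xi_t$, where the noise $\xi_t$ is centered and independent of $(e_t,\gamma_t)$. Hence

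$$
\mathbb E\,e_{t+1}^2\le\mathbb E\,e_t^2+\sigma^2\,\mathbb E\,\gamma_t^2.
$$

Under either rule, the nonzero $\gamma_t$ are distinct terms of the sequence $1,\frac12,\frac13,\dots$, so $\sum_t\gamma_t^2\le2$. As $\mathbb E\,e_1^2\le\sigma^2$, we get $(\mathbb E|e_t|)^2\le\mathbb E\,e_t^2\le3\sigma^2$. ∎

This completes the proof of the main result. The remaining proofs concern the three propositions.

**Proof of Proposition 1.** Draw the list of observations of each base-action in advance. Write the mean of the first $n$ observations of $i$ as $\theta_i+\sigma Z_{i,n}/\sqrt n$, so that each $Z_{i,n}$ is standard normal.

The coin of round $t$ is independent of $\mu_t$ and of the pool. So by (4), exploitation in that round contributes at most $\mathbb E\sum_{i\in A_t}|\theta_i-\mu_{i,t}|$ to the regret. Successive plays of $i$ have distinct values of $N_{i,t}\le T$. The total is therefore at most

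$$
\sum_{i=1}^M\sum_{n=1}^T\frac{\sigma\,\mathbb E|Z_{i,n}|}{\sqrt n}\le2\sigma M\sqrt T.
$$

Exploration adds at most $2B^\times\sqrt T$, as in Theorem 2. ∎

**Proof of Proposition 2.** Take $D=(1,2,\dots,2)$ and $\beta_0=(1/m,\dots,1/m)$, so that $B_0=B^\times=1$. Put $\delta=1/(mM)$. Let base-action 1 move probability $\delta$ from coordinate 2 to coordinate 1. Let every other base-action move at most $\delta$ between two of the coordinates $2,\dots,m$. Then $\theta=(-\delta,0,\dots,0)$.

All sets are valid, so $\mathrm{Ex}$ keeps every pool member of nonpositive weight, and its approximation factor is exactly $p=k/M$. If $U$ is the number of plays of base-action 1, then $R_T=\delta(pT-\mathbb E\,U)$.

Draw a pool in every round, whether or not it is used. Let $H$ be the number of exploration rounds, so that $\mathbb E\,H\le2\sqrt T$. Suppose that an event $G$ is independent of the pools of rounds $2,\dots,T$, and that on $G$ exploitation plays base-action 1 at most $K$ times. Then

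$$
U\le H+K+1+\mathbf 1_{G^c}\cdot\#\{2\le t\le T:\text{the pool of round }t\text{ contains }1\},
$$

and therefore

$$
R_T\ge\delta\bigl(\mathbb P(G)\,pT-2\sqrt T-K-1\bigr).\tag{5}
$$

*Sample means.* Let $L=\lceil4\sqrt T\rceil$ and $\sigma=\delta\sqrt L$. Draw the list of observations of base-action 1 in advance. Let $G$ be the intersection of three independent events:

- $H\le L$. This has probability at least $1/2$, by Markov's inequality.
- The first $L$ noise terms have sum greater than $4\delta L$. This has probability $\mathbb P(N(0,1)>4)$.
- All partial sums of the next $L$ noise terms have absolute value less than $2\delta L$. By Kolmogorov's maximal inequality, this has probability at least $1-L\sigma^2/(2\delta L)^2=3/4$.

On $G$, for every $L\le n\le2L$, the sum of the first $n$ observations exceeds $4\delta L-2\delta L-n\delta\ge0$. So while $L\le N_{1,t}\le2L$, only exploration can play base-action 1. As $H\le L$, the counter never leaves this range once it enters, and we may take $K=L$. Now (5) gives $R_T=\Omega(T)$, whereas the right side of (2) is $O(T^{3/4}\sqrt{\ln T})$.

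*Printed rule.* Let $\sigma=1$. Draw the coins, the exploration sets and the values $Y_{1,t}$ for all $t\ge1$ in advance. Let $J$ be the set of rounds $t\ge2$ in which exploration plays base-action 1, and put

$$
\Pi=\prod_{t\in J}(1-1/t),\qquad Q=\sum_{t\in J}|Y_{1,t}|/t.
$$

Since $\mathbb P(t\in J)\le t^{-1/2}$, the sum $\sum_{t\in J}(1+|Y_{1,t}|)/t$ has finite expectation. Hence $\Pi>0$ and $Q<\infty$ almost surely.

The estimate $\mu_{1,2}$ is independent of $(\Pi,Q)$. It is at least $\min(\mu_{1,1},Y_{1,1})$, so it exceeds any given number with positive probability. Thus $G=\{\Pi\mu_{1,2}>Q\}$ has a positive probability that does not depend on $T$. It is also independent of the pools after round 1.

On $G$, suppose exploitation has not played base-action 1 in rounds $2,\dots,t-1$. Then $\mu_{1,t}\ge\Pi\mu_{1,2}-Q>0$, so it does not do so in round $t$ either. By induction we may take $K=1$. Now (5) gives $R_T=\Omega(T)$, whereas the right side of (2) is $O(\sqrt{T\ln T})$. ∎

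**Proof of Proposition 3.** By (1), the expected regret of round $t$ is at most

$$
\mathbb E\,(\theta-w_t)(A_t)+\alpha\,\mathbb E\,(w_t-\theta)(S^*).\tag{6}
$$

With $Z_{i,n}$ as in the proof of Proposition 1, we have $\theta_i-w_{i,t}=\sigma(c-Z_{i,n})/\sqrt n$ for $n=N_{i,t}$. For a standard normal $Z$, put

$$
g=\mathbb E(Z-c)^+\le\mathbb E\bigl[Z\,\mathbf 1\{Z>c\}\bigr]=\frac{e^{-c^2/2}}{\sqrt{2\pi}}\le\frac1{4MT}.
$$

Then $\mathbb E(c-Z)^+=c+g$.

Each pair $(i,n)$ occurs in the first term of (6) for at most one $t$. These terms therefore sum to at most $2\sigma M\sqrt T\,(c+g)$. In each round, the second term is at most $\sum_i\sum_{n\le T}\sigma g/\sqrt n\le2\sigma M\sqrt T\,g$. Altogether,

$$
R_T\le2\sigma M\sqrt T\,\bigl(c+(T+1)g\bigr)\le(2cM+1)\sigma\sqrt T.\qquad∎
$$

## References

Bayati, M.; Hamidi, N.; Johari, R.; and Khosravi, K. 2020. The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121.

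Chen, W.; Wang, Y.; and Yuan, Y. 2013. Combinatorial multi-armed bandit: General framework, results and applications. In *ICML*.

Jedor, M.; Louëdec, J.; and Perchet, V. 2021. Be greedy in multi-armed bandits. arXiv:2101.01086.

Lattimore, T., and Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.

Lu, Y.; Wu, X.; Meng, J.; Fu, L.; and Wang, X. 2018. BLAG: Bandit on large action set graph. arXiv:1809.02711.

Neyman, J., and Pearson, E. S. 1933. On the problem of the most efficient tests of statistical hypotheses. *Philosophical Transactions of the Royal Society A* 231:289–337.

Nie, G.; Nadew, Y. Y.; Zhu, Y.; Aggarwal, V.; and Quinn, C. J. 2023. A framework for adapting offline algorithms to solve combinatorial multi-armed bandit problems with bandit feedback. arXiv:2301.13326.

Nie, X.; Tian, X.; Taylor, J.; and Zou, J. 2018. Why adaptively collected data have negative bias and how to correct for it. In *AISTATS*. arXiv:1708.01977.

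Robbins, H., and Monro, S. 1951. A stochastic approximation method. *Annals of Mathematical Statistics* 22:400–407.

Shin, J.; Ramdas, A.; and Rinaldo, A. 2019. On the bias, risk and consistency of sample means in multi-armed bandits. arXiv:1902.00746.

Wu, X.; Fu, L.; Long, H.; Yang, D.; Lu, Y.; Wang, X.; and Chen, G. Adaptive diffusion of sensitive information in online social networks. *IEEE Transactions on Knowledge and Data Engineering*.
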